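# The Limits of Applicability of Derivative-Free Methods for Solving Least Squares Problems

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine, up to absolute constants, when a deterministic method using $N>d$ function values is guaranteed to improve an approximate solution of an overdetermined least squares problem in $d$ unknowns. Under the radial Lipschitz condition of the local Gauss-Newton theory, the admissible initial error and residual shrink by the factor $\max\{1,\sqrt{d/\log(2N/d)}\}$. A dimension-free convergence ball therefore costs exponentially many evaluations, although $O(d)$ suffice with randomization, or for square systems. If the Jacobian is Lipschitz and the values carry bounded errors, the same factor governs the effect of the errors near a solution. Randomization reduces it to $d^{1/4}$, which is optimal up to a logarithm of $N$. The deterministic lower bounds rest on a sharp estimate for the secant directions of a finite set.

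AMS Subject Classification (2020). 65H10; 65K05; 65Y20; 90C56; 52A23

Keywords. Local convergence, least squares problems, Gauss-Newton method, divided differences, lower bounds, randomization

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^m$, $m\ge d$, and let $x^*$ solve the least squares problem

$$\min_{x\in\mathbb R^d}\ \tfrac12\|F(x)\|^2. \tag{1.1}$$

It is usually approximated by an iteration

$$x_{n+1}=x_n-Q_n^+F(x_n),\qquad Q^+=(Q^TQ)^{-1}Q^T. \tag{1.2}$$

The Gauss-Newton method takes $Q_n=F'(x_n)$. If only values of $F$ are available, one uses divided differences:

*Secant method:* $Q_n=[x_n,x_{n-1};F]$.

*Three-point method:* $Q_n=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F]$.

*Kurchatov-type method:* $Q_n=[2x_n-x_{n-1},x_{n-1};F]$.

Argyros, Sharma and Kumar [1], following [7, 15], give convergence balls for all four methods. Their hypotheses concern $F'$ for the Gauss-Newton method, but concern the divided differences for the other three. This leaves open whether derivative-free methods apply to the same problems as the Gauss-Newton method. We answer this question for all derivative-free methods, whether or not they have the form (1.2).

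Let $r$, $c$ and $\beta$ bound $\|x_0-x^*\|$, $\|F(x^*)\|$ and $\|F'(x^*)^+\|$, and let $L$ be the constant in the radial Lipschitz condition $(c_2)$ below. For $N\ge d+1$ put

$$h=\beta L(r+\beta c),\qquad \Lambda=\max\Big\{1,\sqrt{\frac{d}{\log(2N/d)}}\Big\}. \tag{1.3}$$

By [1, Theorem 5.3], the Gauss-Newton method converges in every dimension if $h<2/3$. Our results follow. "Small" and "large" refer to absolute constants. The lower bounds are worst-case statements, and assume $m\ge d+1$ and $h\le1/2$.

$(a_1)$ With exact values and $(c_2)$, $N$ evaluations halve the error bound $r$ if $\Lambda h$ is small. If $\Lambda h$ is large, no deterministic method with $N$ evaluations can guarantee any reduction. For $h$ small and $dh^2$ large, halving $r$ costs $d\exp(\Theta(dh^2))$ evaluations.

$(a_2)$ With exact values, $(c_2)$ and small $h$, $O(d)$ evaluations suffice for a randomized method. They also suffice for a deterministic method if $m=d$.

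$(a_3)$ Let $F'$ be $L$-Lipschitz, let $h$ be small, and let each value carry an error of norm at most $\delta$. Then $r$ can be halved deterministically if $\beta\delta+\beta\Lambda\sqrt{L\delta}\,(r+\beta c)$ is small compared with $r$, and cannot be reduced if it is large compared with $r$. Randomization replaces $\Lambda$ by $d^{1/4}$, which is optimal up to a factor $(\log 2N)^{1/4}$.

Thus a single extra equation raises the deterministic cost from linear to exponential. Moreover, forward differences are optimal, up to constants, among deterministic methods using $O(d)$ values.

Upper bounds for particular derivative-free schemes appear in [3, 6]. The lower bounds in [18] concern methods that use Jacobians, and those in [11, 14] concern scalar convex objectives. Randomization is also known to be necessary for dimension-free guarantees in nonsmooth nonconvex optimization [10]. To our knowledge, the threshold $\Lambda$ and Theorem 4.1, which yields it, are new.

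Sections 2 and 3 contain the convergence results, Section 4 the geometric theorem, and Sections 5 and 6 the lower bounds. Section 7 treats square systems.

## 2 Local convergence for deterministic differences

Vector norms are Euclidean, matrix norms are spectral, and $U(x,s)$ is a closed ball. We use the conditions $(C)$:

$(c_1)$ $F$ is continuously differentiable, $x^*$ solves (1.1), and $\|F(x^*)\|\le c$. The matrix $J=F'(x^*)$ has full column rank, and $\|J^+\|\le\beta$.

$(c_2)$ For all $x\in\mathbb R^d$ and $\theta\in[0,1]$,
$$\|F'(x)-F'(x^*+\theta(x-x^*))\|\le(1-\theta)L\|x-x^*\|.$$

$(c_3)$ $\|x_0-x^*\|\le r$.

Here $\beta,L,r>0$ and $c\ge0$. Condition $(c_2)$ is Definition 5.3 of [1]. It implies both Lipschitz hypotheses of [1, Theorem 5.3], with $L_0=L$.

Under $(C)$, function values are exact. The conditions $(C')$ consist of $(c_1)$, $(c_3)$ and

$(c_2')$ $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y$. An evaluation at $x$ returns an arbitrary vector within $\delta>0$ of $F(x)$.

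A *method* knows $x_0$ and all the constants. It chooses its evaluation points adaptively in $\mathbb R^d$, may perform any computation, and returns a point $\hat x$. Set

$$S(\lambda)=\beta\delta+\beta\lambda\sqrt{L\delta}\,(r+\beta c).$$

Multiplying $F$ by $\beta$ replaces $(\beta,L,c,\delta)$ by $(1,\beta L,\beta c,\beta\delta)$, so all proofs assume $\beta=1$. Throughout, $a\le1/2$ and $A\ge1$ are a sufficiently small and a sufficiently large positive absolute constant. The letter $C$ denotes absolute constants that may change from line to line.

**Lemma 2.1.** *Assume $(c_1)$–$(c_3)$ with $\beta=1$. If $\|Q-J\|\le\eta\le1/2$ and $\|f-F(x_0)\|\le\delta$, where $\delta\ge0$, then $x_1=x_0-Q^+f$ satisfies*

$$\|x_1-x^*\|\le4\eta(r+c)+Lr^2+2\delta. \tag{2.1}$$

*Proof.* Put $e=x_0-x^*$. By $(c_2)$ with $\theta=0$, we have $f=F(x^*)+Je+z$ with $\|z\|\le Lr^2/2+\delta$. Since $J^TF(x^*)=0$,

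$$x_1-x^*=Q^+\big((Q-J)e-z\big)-(Q^TQ)^{-1}(Q-J)^TF(x^*).$$

All singular values of $Q$ are at least $1/2$, and (2.1) follows. ∎

Recall that the unit sphere of $\mathbb R^k$ has a $\frac12$-net with at most $5^k$ points. The norm of a matrix with $k$ columns is at most twice its maximum on this net.

**Lemma 2.2.** *For $N\ge d+1$ there is a set $V$ of at most $N-1$ unit vectors such that $\|M\|\le C\Lambda\max_{v\in V}\|Mv\|$ for every matrix $M$ with $d$ columns.*

*Proof.* If $N\le5d$, take the coordinate vectors and note that $\sqrt d\le C\Lambda$.

Otherwise let $k=\min\{d,\lfloor\log_5((N-1)/d)\rfloor\}\ge1$. Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$, and let $V$ be the union of such nets in the blocks. Then $|V|\le d\,5^k\le N-1$ and $\|M\|\le2\lceil d/k\rceil^{1/2}\max_V\|Mv\|$. Finally, $\lceil d/k\rceil\le C\Lambda^2$. ∎

For a step $s>0$, evaluate $F$ at $x_0$ and at $x_0+sv$, $v\in V$. Let $y_v$ be the computed value of $(F(x_0+sv)-F(x_0))/s$. Choose $Q_0$ to minimize $\max_V\|Q_0v-y_v\|$, and compute $x_1$ from (1.2). For $N=d+1$ this is the forward difference Gauss-Newton step.

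**Theorem 2.3.** *Let $N\ge d+1$.*

*(i) If $(C)$ holds, $\Lambda h\le a$ and $s=r$, then $\|x_1-x^*\|\le C\Lambda h\,r\le r/2$.*

*(ii) If $(C')$ holds, $h\le a$, $S(\Lambda)\le ar$ and $s=2\sqrt{\delta/L}$, then $\|x_1-x^*\|\le r/2$.*

*Proof.* Suppose that a matrix $M$ satisfies $\|Mv-y_v\|\le\tau$ on $V$. Then so does $Q_0$, and Lemma 2.2 gives $\|Q_0-M\|\le C\Lambda\tau$.

In case (i), $\|F'-J\|\le2Lr$ on $U(x_0,r)$, so we may take $M=J$ and $\tau=2Lr$. In case (ii), take $M=F'(x_0)$ and $\tau=Ls/2+2\delta/s=2\sqrt{L\delta}$.

Now apply Lemma 2.1 with $\eta=C\Lambda Lr$ and $\eta=C\Lambda\sqrt{L\delta}+Lr$, respectively. ∎

**Remark 2.1.** In case (i) the step can be repeated, with the bounds $r_{n+1}=C\Lambda\beta L(r_n+\beta c)r_n$. The iterates converge to $x^*$, and do so R-quadratically if $c=0$. Only the center condition, which is $(c_2)$ with $\theta=0$, is used.

## 3 Local convergence for randomized differences

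Let $n=100d$, and let $G$ be a $d\times n$ matrix with independent standard Gaussian columns $g_1,\dots,g_n$. Put $\sigma=s/(2\sqrt n)$. Let $Y$ have as its columns the computed values of

$$\frac{F(x_0+\sigma g_i)-F(x_0-\sigma g_i)}{2\sigma}.$$

Use $Q_0=YG^T(GG^T)^{-1}$ in (1.2). This step takes $200d+1$ evaluations.

**Theorem 3.1.** *Let $h\le a$. Then $\|x_1-x^*\|\le r/2$ with probability at least $1-3e^{-3d}$ in each of the following cases:*

*(i) $(C)$ holds and $s=r$;*

*(ii) $(C')$ holds, $S(d^{1/4})\le ar$ and $s=2d^{1/4}\sqrt{\delta/L}$.*

*Proof.* We use two standard facts [8].

- A $\tau$-Lipschitz real function of a standard Gaussian vector exceeds its mean by $\tau t$ with probability at most $e^{-t^2/2}$.
- Each of the bounds $\sigma_{\min}(G)\ge\sqrt n-\sqrt d-t$ and $\|G\|\le\sqrt n+\sqrt d+t$ fails with probability at most $e^{-t^2/2}$.

Taking $t=\sqrt n/4$, we see that outside an event of probability $2e^{-3d}$,

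$$\sigma_{\min}(G)\ge\sqrt n/2,\qquad\|G\|\le2\sqrt n. \tag{3.1}$$

All evaluation points then lie in $U(x_0,s)$.

Put $(M,\tau)=(J,2Lr)$ in case (i), and $(M,\tau)=(F'(x_0),Ls)$ in case (ii). The map $H(x)=F(x)-Mx$ is $\tau$-Lipschitz on $U(x_0,s)$. Extend it to $\mathbb R^d$ by composing it with the projection onto that ball. The map

$$z(g)=\frac{H(x_0+\sigma g)-H(x_0-\sigma g)}{2\sigma}$$

is odd and $\tau$-Lipschitz. Hence $\mathbb Ez(g_i)=0$ and $\mathbb E\|z(g_i)\|^2\le\tau^2d$.

Let $Z$ have the columns $z(g_i)$. For a unit vector $v\in\mathbb R^n$, the quantity $\|Zv\|$ is a $\tau$-Lipschitz function of the entries of $G$, with mean at most $\tau\sqrt d$. It therefore exceeds $\tau(\sqrt d+2\sqrt n)$ with probability at most $e^{-2n}$. A union bound over a $\frac12$-net gives $\|Z\|\le5\tau\sqrt n$, except with probability $5^ne^{-2n}\le e^{-3d}$.

Under (3.1) we have $Y=MG+Z+E$, where the evaluation errors satisfy $\|E\|\le\sqrt n\,\delta/\sigma$. Thus

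$$\|Q_0-M\|\le10\tau+40\sqrt d\,\delta/s.$$

The right side is $20Lr$ in case (i), where $\delta=0$, and is $40d^{1/4}\sqrt{L\delta}$ in case (ii). Lemma 2.1 completes the proof. ∎

## 4 A direction nearly orthogonal to all secants

Given $N\ge d$ unit vectors, some unit vector has inner product $O(\sqrt{\log(2N/d)/d})$ with each of them [5, 9]. A set of $N$ points has about $N^2/2$ secant directions, so for them this result gives only $O(\sqrt{\log(2N)/d})$. That is too weak when $N=O(d)$, which is the range of the usual divided differences.

We show that the secants behave like $N$ vectors. The proof combines the sampled graph of Thorup and Zwick [17] with a Gaussian measure argument in the style of [9].

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ have at most $N$ points, $N\ge d$. Then there is a unit vector $u$ such that*

$$|\langle u,x-y\rangle|\le C\sqrt{\frac{\log(2N/d)}{d}}\;\|x-y\|\qquad\text{for all }x,y\in X. \tag{4.1}$$

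*Proof.* Let $D=\lceil100N/d\rceil$ and $X_0=X$. Form $X_{i+1}$ by keeping each point of $X_i$ independently with probability $1/D$. Almost surely $X_i$ is empty for large $i$.

For $x\in X_i$, list the points of $X_i$ by increasing distance from $x$, starting with $x$ and breaking ties in a fixed order. Stop at the first point that belongs to $X_{i+1}$, and call it $p_i(x)$. If there is none, list all of $X_i$. Join $x$ to each other listed point, and let $E_i$ be the set of all edges obtained at level $i$. Given $X_i$, each list has mean length at most $D$. Therefore

$$\mathbb E|E_i|\le ND^{1-i}. \tag{4.2}$$

Fix $x,y\in X$ and start from $x^0=x$, $y^0=y$. Stop at level $i$ if $x^i=y^i$ or $\{x^i,y^i\}\in E_i$. Otherwise neither point is on the list of the other. Then $x^{i+1}=p_i(x^i)$ and $y^{i+1}=p_i(y^i)$ exist, and

$$\|x^{i+1}-x^i\|,\ \|y^{i+1}-y^i\|\le\|x^i-y^i\|,\qquad\|x^{i+1}-y^{i+1}\|\le3\|x^i-y^i\|.$$

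The process stops, since the $X_i$ become empty. So $x$ and $y$ are joined by a path with at most two edges from each $E_i$, each of length at most $3^i\|x-y\|$.

Put $t=6\sqrt{6\log D}$ and

$$K=\{g\in\mathbb R^d:\ |\langle g,p-q\rangle|\le t\,6^{-i}\|p-q\|\ \text{ for all }i\text{ and all }\{p,q\}\in E_i\}.$$

Summing along the path gives

$$|\langle g,x-y\rangle|\le4t\|x-y\|\qquad(g\in K,\ x,y\in X). \tag{4.3}$$

Let $\gamma_d$ be the standard Gaussian measure and $f(s)=-\log\gamma_1([-s,s])$. Šidák's inequality [16] says that the measure of a finite intersection of symmetric slabs is at least the product of their measures. Thus

$$-\log\gamma_d(K)\le\sum_i|E_i|\,f(t6^{-i}).$$

The function $f$ is decreasing. It satisfies $f(s)\le2e^{-s^2/2}$ for $s\ge2$, and $f(s)\le1+\log(1/s)$ for $s\le1$. Hence $f(t6^{-i})\le2D^{-3}$ for $i=0,1$, and $f(t6^{-i})\le3i$ for $i\ge2$. By (4.2), the mean of the last sum is at most

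$$2N(D+1)D^{-3}+3N\sum_{i\ge2}iD^{1-i}\le\frac{8N}{D}\le0.08\,d.$$

Fix an outcome with $\gamma_d(K)\ge e^{-0.08d}$. Chernoff's bound gives

$$\gamma_d\big(U(0,\sqrt d/2)\big)\le(e^{3/4}/4)^{d/2}<e^{-0.3d}.$$

So some $g\in K$ has $\|g\|>\sqrt d/2$. By (4.3), $u=g/\|g\|$ satisfies (4.1). ∎

**Remark 4.1.** The order in (4.1) is sharp for $d+1\le N\le2^d$. To see this, take $X=\{0\}\cup V$ and $M=u^T$ in Lemma 2.2.

## 5 Lower bounds for exact function values

We use a resisting oracle, as in [13]. Take $\beta=1$, $x_0=0$ and $m=d+1$. Larger $m$ is covered by appending zero components. For a unit vector $u$, define

$$b=\sqrt{r^2+c^2},\qquad F_0(x)=(x,b),\qquad w=\big((1-c/b)u,\ r/b\big),\qquad x^*=ru.$$

Since $\|w\|^2=2(1-c/b)$, we have

$$\frac r{r+c}\le\|w\|\le\min\Big\{\sqrt2,\frac{2r}{r+c}\Big\}. \tag{5.1}$$

For $\varphi\in C^1(\mathbb R^d)$ with $\varphi(x^*)=0$ and $\nabla\varphi(x^*)=0$, consider

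$$F(x)=F_0(x)-\big(\langle u,x\rangle-\varphi(x)\big)w. \tag{5.2}$$

Then $Jv=(v,0)$ for $v\perp u$, while $Ju=(cu,-r)/b$ and $F(x^*)=(c/b)(ru,c)$. So $J$ is an isometry, $J^TF(x^*)=0$ and $\|F(x^*)\|=c$. Also

$$F(x)=F(x^*)+J(x-x^*)+\varphi(x)w.$$

**Lemma 5.1.** *Let $h\le1/2$. Suppose that $F$ in (5.2) satisfies $(c_2)$ and that $|\varphi(x)|\le\|x-x^*\|/5$ for all $x$. Then $x^*$ is the unique solution of (1.1), and $(c_1)$, $(c_3)$ hold.*

*Proof.* Let $\rho=\|x-x^*\|>0$. Then

$$\|F(x)\|-c\ge\sqrt{c^2+\rho^2}-c-\|w\||\varphi(x)|\ge\frac{\rho^2}{2c+\rho}-\|w\||\varphi(x)|.$$

If $\rho\ge c$, the last fraction is at least $\rho/3$, whereas $\|w\||\varphi|\le\sqrt2\rho/5$. If $\rho<c$, it is at least $\rho^2/(3c)$, whereas $\|w\||\varphi|\le L\rho^2/2\le\rho^2/(4c)$ by $(c_2)$. In both cases $\|F(x)\|>c$. ∎

Now let $X$ be a finite set containing $0$, and suppose that

$$|\langle u,x-x'\rangle|\le\varepsilon\|x-x'\|\quad(x,x'\in X),\qquad0<\varepsilon\le10^{-4}. \tag{5.3}$$

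For $x\in X$ write $x=x^*+\rho n$ with $\|n\|=1$, and put $t=\langle u,x\rangle$. From $|t|\le\varepsilon(\rho+r)$ and $\rho\ge r-|t|$ we get

$$\rho\ge r/2,\qquad|t|\le3\varepsilon\rho. \tag{5.4}$$

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Lemma 5.2.** *Under (5.3) there is $\varphi\in C^1(\mathbb R^d)$ with the following properties.*

*(i) $\varphi(x)=\langle u,x\rangle$ for $x\in X$.*

*(ii) $\nabla\varphi(x^*)=0$, and $|\varphi(x)|\le\|x-x^*\|/5$ for all $x$.*

*(iii) $\nabla\varphi$ is $(C\varepsilon/r)$-Lipschitz on every ray from $x^*$.*

*Proof.* Put $R=r/(100\varepsilon)$. Take two points $x,x'\in X$ with $\rho\le\rho'\le2R$, where primes mark the quantities belonging to $x'$. Since $\langle u,n\rangle=(t-r)/\rho$,

$$\rho\rho'\langle u,n-n'\rangle=(t-t')\rho+(r-t)(\rho-\rho').$$

Here $r-t\ge r/2$ and $|t-t'|\rho\le(r/6)\|x-x'\|$. Therefore

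$$|\rho-\rho'|\le\frac{2\rho\rho'}r\|n-n'\|+\frac13\|x-x'\|.$$

Combining this with $\|x-x'\|\le|\rho-\rho'|+\rho\|n-n'\|$ and $\rho'\ge r/2$, we obtain

$$\|x-x'\|\le\frac{6\rho\rho'}r\|n-n'\|.$$

In particular, distinct points have distinct directions. Using (5.3) and (5.4), we find

$$\Big|\frac t{\rho^2}-\frac{t'}{\rho'^2}\Big|\le\frac{\varepsilon\|x-x'\|}{\rho'^2}+3\varepsilon\rho\,\frac{2\|x-x'\|}{\rho^2\rho'}\le\frac{42\varepsilon}r\|n-n'\|,\qquad\frac{|t|}{\rho^2}\le\frac{6\varepsilon}r.$$

Hence there is a smooth $\psi$ on $\mathbb R^d$ such that $\psi(n)=t/\rho^2$ for all points of $X$ with $\rho\le2R$, and

$$|\psi|\le7\varepsilon/r,\qquad\|\nabla\psi\|\le43\varepsilon/r.$$

Indeed, extend the data with the same Lipschitz constant, truncate and mollify. The errors at the finitely many data points are arbitrarily small, and can be removed with disjointly supported bump functions.

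Points of $X$ with $\rho\ge R$ satisfy $|\langle u,n\rangle|\le(|t|+r)/\rho\le103\varepsilon$. Choose a smooth $T$ with $T(s)=s$ for $|s|\le103\varepsilon$, $|T|\le104\varepsilon$ and $|T'|\le1$. For all $\rho\ge0$ and all unit vectors $n$, define

$$\varphi(x^*+\rho n)=\zeta(\rho/R)\,\rho^2\psi(n)+\big(1-\zeta(\rho/R)\big)\big(\rho\,T(\langle u,n\rangle)+r\big).$$

At a point of $X$, each of the two blended expressions equals $t$ whenever its weight is nonzero. This proves (i).

Where their weights are nonzero, the two expressions are bounded by $0.14\rho$ and $204\varepsilon\rho$, respectively. Near $x^*$ we have $\|\nabla\varphi\|\le C\varepsilon\rho/r$. This proves (ii) and the continuity of $\nabla\varphi$.

Finally, the gradient of a product $f(\rho)g(n)$ has the radial derivative

$$f''(\rho)g(n)\,n+(f(\rho)/\rho)'\,(I-nn^T)\nabla g(n).$$

The function $\varphi$ is a sum of three such products.

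- For $f=\zeta(\rho/R)\rho^2$, both $f''$ and $(f/\rho)'$ are bounded by $C$, and $g=\psi$.
- For $f=(1-\zeta(\rho/R))\rho$, both are bounded by $C/R$, and $|g|,\|\nabla g\|\le1$.
- For $f=(1-\zeta(\rho/R))r$, we have $|f''|\le Cr/R^2$ and $g=1$.

Each contribution is at most $C\varepsilon/r$, which proves (iii). ∎

**Theorem 5.3.** *Let $m\ge d+1$, $N\ge d+1$, $h\le1/2$ and $\Lambda h\ge A$. For every deterministic method using at most $N$ evaluations, there is a problem satisfying $(C)$, with a unique solution $x^*$, on which $\|\hat x-x^*\|\ge r$.*

*Proof.* Answer each evaluation with $F_0(x)$. This determines the output $\hat x$ and the set $X$ consisting of $0$ and the evaluation points.

Since $\Lambda\ge2A$, Theorem 4.1 gives a unit vector $u$ satisfying (5.3) with $\varepsilon=C/\Lambda$. We may replace $u$ by $-u$, so assume $\langle u,\hat x\rangle\le0$. Then $\|\hat x-ru\|\ge r$.

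Define $F$ by (5.2), with $\varphi$ from Lemma 5.2. Then $F=F_0$ on $X$, so the method returns $\hat x$ for this $F$. By (5.1), $F'=J+w\nabla\varphi^T$ satisfies the radial condition with the constant

$$\frac{C\varepsilon\|w\|}r\le\frac C{\Lambda(r+c)}=\frac{CL}{\Lambda h}\le L.$$

Lemma 5.1 gives the remaining conditions. ∎

**Corollary 5.4.** *Let $m\ge d+1$, $h\le a$ and $dh^2\ge2A^2$. Let $N^*$ be the least number of evaluations with which a deterministic method guarantees $\|\hat x-x^*\|\le r/2$ under $(C)$. Then*

$$d\exp\Big(\frac{dh^2}{2A^2}\Big)\le N^*\le d\exp\Big(\frac{dh^2}{a^2}\Big).$$

*Proof.* Apply Theorem 5.3 with $N$ equal to the integer part of the left side. Apply Theorem 2.3(i) with $N$ equal to the integer part of the right side. ∎

**Remark 5.1.** (a) With $O(d)$ evaluations, the admissible initial error is of order $1/(\beta L\sqrt d)$ and the admissible residual is of order $1/(\beta^2L\sqrt d)$. Any polynomial number of evaluations gains at most a factor $O(\sqrt{\log d})$. If the residual exceeds this threshold by a large enough constant factor, Theorem 5.3 applies however small $r$ is.

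(b) The Secant radius $r_0$ in [1] is inversely proportional to $K_1+K_2$, where

$$\|[x,y;F]-J\|\le K_1\|x-x^*\|+K_2\|y-x^*\|.$$

Suppose that a deterministic rule builds $[x,y;F]$ from $N$ values, including $F(x)$. Suppose also that it obeys this estimate for all $F$ satisfying $(c_1)$, $(c_2)$ with $\beta=1$, $c=0$ and $m=d+1$. If $\Lambda\ge2A$, then

$$K_1+K_2>\frac{\Lambda L}{20A}.$$

Otherwise take $r=A/(\Lambda L)$, $x=x_0$ and any $y\ne x_0$ in $U(x_0,r)$. Lemma 2.1 with $\eta=1/10$ would give an error of at most $0.9r$, contradicting Theorem 5.3. So, in the worst case, the constants of any such divided difference built from $O(d)$ values exceed $L$ by a factor of order at least $\sqrt d$.

(c) Theorem 5.3 concerns guarantees that hold for the whole class $(C)$. For one fixed $F$, sufficiently small exact differences recover $F'(x_0)$, but $(C)$ does not say how small they must be. Under the full Lipschitz condition a suitable step is known, and the obstruction returns through the evaluation errors.

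## 6 Lower bounds for inexact function values

We keep the notation of Section 5, and put $\Gamma=\max\{1,(d/\log 2N)^{1/4}\}$. The first result hides a random direction below the error level, an idea used for convex minimization in [14].

**Theorem 6.1.** *Let $m\ge d+1$, $h\le1/2$ and $S(\Gamma)\ge Ar$. For every randomized method using at most $N$ evaluations, there is a problem satisfying $(C')$, with a unique solution $x^*$, on which $\|\hat x-x^*\|<r$ has probability at most $5/8$.*

*Proof.* Choose $u$ uniformly on the unit sphere. By symmetry, a point independent of $u$ is at distance less than $r$ from $ru$ with probability at most $1/2$.

If $\delta\ge r$, take $F(x)=(x-ru,0)$ and always answer $(x,0)$. So assume $\delta<r$. Then $\Gamma\sqrt{L\delta}\ge(A-1)\|w\|/2$ by (5.1).

Let $\xi(x)=\zeta(\|x\|/R)\langle u,x\rangle$ and $F=F_0-\xi w$. The gradient of $\xi$ is $(C_0/R)$-Lipschitz for an absolute constant $C_0\ge5$. Take $R=C_0\|w\|/L$. Then $F'$ is $L$-Lipschitz, and $R\ge10r$ by (5.1). Thus $F$ has the form (5.2), with $\varphi=0$ near $x^*$.

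With $t=\langle u,x\rangle$, direct expansion gives

$$\|F(x)\|^2-c^2=\|x\|^2+r^2-2r\xi-2(1-c/b)\,\xi(t-\xi).$$

This equals $\|x-x^*\|^2$ for $\|x\|\le R$. It is at least $\|x\|^2/2-2r\|x\|>0$ for $\|x\|>R$. So $x^*$ is the unique solution.

Answer $F_0(x)$ whenever it is within $\delta$ of $F(x)$, and answer $F(x)$ otherwise. Let

$$\varepsilon=\min\{1,\sqrt{2\log(16N)/d}\}\le\sqrt8\,\Gamma^{-2}.$$

If $|\langle u,x\rangle|\le\varepsilon\|x\|$, then, for $A$ large,

$$\|F(x)-F_0(x)\|\le2\varepsilon R\|w\|=2C_0\varepsilon\|w\|^2/L\le\delta.$$

Now run the method with the answers $F_0(x)$. Its evaluation points and its output are independent of $u$. For fixed $x$, the inequality $|\langle u,x\rangle|>\varepsilon\|x\|$ is impossible if $\varepsilon=1$. Otherwise it has probability at most $2e^{-d\varepsilon^2/2}=1/(8N)$, by [2, Lemma 2.2].

So this run agrees with the true run with probability at least $7/8$. The success probability, averaged over $u$, is at most $1/8+1/2$. Hence some $u$ has the required property. ∎

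For deterministic methods we use the Lasry-Lions regularization [12] in the following form. For every bounded $\mu$-Lipschitz function $\varphi_0$ on $\mathbb R^d$ and every $s>0$, there is a $\mu$-Lipschitz $C^1$ function $\varphi_1$ with $|\varphi_1-\varphi_0|\le\mu s$ whose gradient is $(C\mu/s)$-Lipschitz. The constant $C$ does not depend on $d$.

**Theorem 6.2.** *Let $m\ge d+1$, $N\ge d+1$, $h\le1/2$ and $S(\Lambda)\ge Ar$. For every deterministic method using at most $N$ evaluations, there is a problem satisfying $(C')$, with a unique solution $x^*$, on which $\|\hat x-x^*\|\ge r$.*

*Proof.* If $\delta\ge r$, or if $\Lambda$ is below any fixed absolute constant, the assertion follows from Theorem 6.1 after enlarging $A$. So assume that $\Lambda$ is large and $\delta<r$. Then

$$\Lambda\sqrt{L\delta}\ge(A-1)\|w\|/2. \tag{6.1}$$

Choose $X$, $u$ and $\varepsilon=C/\Lambda$ as in the proof of Theorem 5.3, so that $\|\hat x-x^*\|\ge r$. Put $\varphi_0(x)=\langle u,x\rangle$ on $X$ and $\varphi_0(x^*)=0$. By (5.3) and (5.4), these data are $3\varepsilon$-Lipschitz. Extend them to a bounded $3\varepsilon$-Lipschitz function on $\mathbb R^d$.

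Let $\varphi_1$ be its regularization with $s=\sqrt{\delta/L}$, and define

$$\varphi(x)=\varphi_1(x)-\varphi_1(x^*)-\zeta\Big(\frac{\|x-x^*\|}s\Big)\langle\nabla\varphi_1(x^*),x-x^*\rangle.$$

Then $\varphi$ and $\nabla\varphi$ vanish at $x^*$, and $\nabla\varphi$ is $(C\varepsilon/s)$-Lipschitz. Moreover,

$$|\varphi(x)|\le6\varepsilon\|x-x^*\|,\qquad|\varphi-\varphi_0|\le12\varepsilon s.$$

Define $F$ by (5.2). By (6.1), for $A$ large,

$$\operatorname{Lip}(F')\le C\varepsilon\|w\|/s\le L,\qquad\max_X\|F-F_0\|\le12\varepsilon s\|w\|\le\delta.$$

So the answers $F_0(x)$ are admissible, and the method returns $\hat x$. Lemma 5.1 gives $(c_1)$, $(c_3)$ and uniqueness. ∎

**Remark 6.1.** Forward differences approximate a Lipschitz gradient with error $O(\sqrt{dL\delta})$, see [3]. Theorems 2.3(ii) and 6.2 show that, for least squares, no deterministic use of $O(d)$ values avoids this factor $\sqrt d$.

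For example, let $c=0$, let $h$ be small, and let $\beta\delta$ be small compared with $r$. Deterministic methods then tolerate errors $\beta^2L\delta$ of order $\Lambda^{-2}$ and no more. The method of Section 3 tolerates errors of order $d^{-1/2}$.

## 7 Local convergence for square systems

We finish by showing that the hypothesis $m\ge d+1$ in Theorem 5.3 cannot be dropped. The proof adapts the bounded deterioration argument for Broyden's update [4].

**Proposition 7.1.** *Suppose that $(C)$ holds with $m=d$ and $\beta Lr\le1/20$. Then a deterministic method using at most $4d+2$ evaluations returns $\hat x$ with $\|\hat x-x^*\|\le r/2$.*

*Proof.* Since $J$ is invertible, $F(x^*)=0$ and $\|F(x)\|\ge\rho-L\rho^2/2$ for $\rho=\|x-x^*\|$. So $F(x_0)=0$ implies $x_0=x^*$, and we may assume $F(x_0)\ne0$.

Put $\eta=2Lr$. For a unit vector $v$, the quotient $y(v)=(F(x_0+rv)-F(x_0))/r$ satisfies $\|J^{-1}y(v)-v\|\le\eta$. Let the columns of $B_1$ be the quotients along the coordinate vectors.

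For $k=1,\dots,d$, choose a unit vector $v_k$ with $B_kv_k=-\alpha_kF(x_0)$ for some $\alpha_k\ge0$. This is possible because $B_k$ is square: if it is singular, take $v_k$ in its kernel. Set

$$B_{k+1}=B_k+(y(v_k)-B_kv_k)v_k^T.$$

The matrices $E_k=J^{-1}B_k-I$ satisfy, in the Frobenius norm,

$$\|E_1\|_F^2\le d\eta^2,\qquad\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kv_k\|^2+\eta^2.$$

Thus $\sum_k\|E_kv_k\|^2\le2d\eta^2$.

Let $p$ be the unit vector along $-J^{-1}F(x_0)$. Since $v_k+E_kv_k$ is a nonnegative multiple of $p$, we have $\|v_k-p\|\le2\|E_kv_k\|$. The mean $\bar v$ of the $v_k$ therefore satisfies $\|\bar v-p\|\le2\sqrt2\,\eta$. By $(c_2)$, $p$ is within $\eta/2$ of the unit vector along $x^*-x_0$. Consequently,

$$\|x_0+\tfrac r2\bar v-x^*\|\le(\tfrac12+2\eta)r\le0.7r.$$

This round uses $2d+1$ evaluations. A second round gives the bound $0.49r$. ∎

**Remark 7.1.** The constants $a$ and $A$ have not been optimized. For randomized methods with inexact values, a factor $(\log 2N)^{1/4}$ remains between Theorems 3.1(ii) and 6.1. For deterministic methods, the upper and lower thresholds agree up to absolute constants for every $N\ge d+1$.
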